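\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{The exact detection boundary for a change point in mixing noise, attained by bounded transformations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, with the exact constant, the smallest detectable change $h$ in the location, scale or scatter of a stationary, possibly multivariate time series. The series is absolutely regular with $\beta(n)=O(n^{-1-\eps})$ and is not confined to a hyperplane. It need not have moments or follow a time series model. The answer depends only on $J(h)$, the supremum of the efficacies of smooth bounded transformations of consecutive observations, which we assume to be finite. For a bounded change at an unknown time $k\in[k_T,T-k_T]$, where $(\log T)^6\le k_T=o(T)$, the boundary is
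$$J(h)\,k(T-k)/T=2\log\log(T/k_T).$$
Above it, a cusum test of an estimated bounded transformation is consistent, without knowledge of the law of the series and in the presence of $k_T^{1/3}$ arbitrary outliers. Below it, even a test that knows this law is asymptotically no better than guessing in the worst case. This holds provided that either the joint law of past and future is absolutely continuous with respect to the product of their laws, or the test has to tolerate $(\log T)^2$ outliers. A moving average example shows that the proviso cannot be dropped.
\end{abstract}

\section{Introduction}
Many robust change point tests apply a cusum statistic to signs, ranks or M-residuals instead of the raw data. D\"urre and Fried (2019) give a general framework in which the standardized observations are passed through a bounded function $\Psi$, and derive the null distribution under strong mixing. They leave the theory under alternatives open and compare different $\Psi$ by simulation. The ranking they find depends on the tails, the serial dependence and the position of the change.

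Two questions lie behind such comparisons. How large must a change in a given time series be before any test can find it? And does a bounded transformation find every change of that size? We answer both for a single affine change in a mixing time series.

Let $Z=(Z_t)_{t\in\mathbb Z}$ be a stationary series in $\R^p$. Let $h\mapsto v_h$ be an injective linear map from $\R^d$ to vector fields $v_h(x)=A_hx+\mu_h$ with symmetric $A_h$. Denote by $\phi_h$ the time-one map of $\dot x=v_h(x)$, so that $\phi_{sh}\circ\phi_{th}=\phi_{(s+t)h}$. Table~\ref{tab} lists the main cases. We observe
\begin{equation}\label{model}
X_t=Z_t\quad(1\le t\le k),\qquad X_t=\phi_h(Z_t)\quad(k<t\le T),
\end{equation}
and test $h=0$, with $k$ unknown.

\begin{table}[h]
\centering
\begin{tabular}{l|l|l}
change in&$v_h(x)$&$\phi_h(x)$\\\hline
location&$h$&$x+h$\\
scale&$hx$&$e^hx$\\
scatter&$A_hx$&$\exp(A_h)x$
\end{tabular}
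\caption{Changes covered by model (\ref{model}).}\label{tab}
\end{table}

We allow a transformation to depend on several observations. Let $\kappa(x)=(1,x)/\sqrt{1+|x|^2}$ be the spatial sign of $(1,x)$. Let $\mathcal C$ consist of all functions $\Psi(z)=\psi(\kappa(z_{t_1}),\dots,\kappa(z_{t_r}))$ of a sequence $z$, where $\psi$ is smooth on a finite product of unit spheres. These functions are bounded. With $\phi_h$ acting on every coordinate, put
$$D_h\Psi=\frac{d}{ds}\Psi\circ\phi_{sh}\Big|_{s=0},\qquad
\sigma^2(\Psi)=\sum_{l\in\mathbb Z}\operatorname{Cov}\big(\Psi(Z),\Psi(Z_{\cdot+l})\big),$$
and define
\begin{equation}\label{J}
J(h)=\sup_{\Psi\in\mathcal C}\big\{2\,\E D_h\Psi(Z)-\sigma^2(\Psi)\big\}\in[0,\infty].
\end{equation}
Optimizing over multiples of $\Psi$ shows that $J(h)$ is the supremum of the efficacies $(\E D_h\Psi)^2/\sigma^2(\Psi)$.

Our test estimates a nearly optimal $\Psi$. Enumerate the nonconstant monomials in the coordinates of $\kappa(z_0),\kappa(z_{-1}),\dots$ as $f_1,f_2,\dots$, in such a way that $f_j$ has degree at most $j$ and involves only $z_0,\dots,z_{1-j}$. Fix integers $k_T$ with
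\begin{equation}\label{trim}
(\log T)^6\le k_T=o(T),\qquad\text{and put}\quad\Lambda_T=\log\log(T/k_T).
\end{equation}
Let $m=\lceil\log k_T\rceil$, $b_T=\lceil k_T^{1/8}\rceil$ and $F=(f_1,\dots,f_m)^\top$. Write $F_t=F(X_t,X_{t-1},\dots)$, where $X_t=0$ for $t\le0$, and let $\bar F$ be the mean of $F_1,\dots,F_T$. Define the $m\times d$ matrix $\hat M$ and the kernel estimator $\hat V$ by
$$\hat Mh=\frac1T\sum_{t=1}^T(D_hF)(X_t,X_{t-1},\dots),\qquad
\hat V=\frac1T\sum_{s,t=1}^T\Big(1-\frac{|s-t|}{b_T}\Big)_+(F_s-\bar F)(F_t-\bar F)^\top .$$
Put $\hat B=(\hat V+I/m)^{-1}\hat M$ and $\hat U=\hat M^\top\hat B+I/m$. The estimated transformation is $\hat B^\top F$. Its bound grows at most like a power of $m$, and its weighted quadratic cusum statistic is
$$W_T^2(k)=C_k^\top\hat B\hat U^{-1}\hat B^\top C_k,\qquad C_k=\sqrt{\frac{T}{k(T-k)}}\sum_{t=1}^k(F_t-\bar F).$$
For a constant $c'>2$, the test $\hat\varphi_T$ rejects if
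\begin{equation}\label{test}
\max_{k_T\le k\le T-k_T}W_T^2(k)>c'\Lambda_T\qquad\text{or}\qquad\max_{k_T\le k\le T-k_T}|C_k|>k_T^{1/4}.
\end{equation}
The second condition only serves to catch changes so large that they distort $\hat V$.

Suppose that $Z$ is nondegenerate and absolutely regular at a rate $n^{-1-\eps}$, and that $J$ is finite. We show that $\hat\varphi_T$ detects all bounded changes with $k_T\le k\le T-k_T$ and $J(h)k(T-k)/T\ge c\Lambda_T$, for $c>c'$. For $c<2$ no test does so. This lower bound applies to all tests if past and future satisfy an absolute continuity condition. Without that condition it applies to all tests that tolerate $(\log T)^2$ outliers.

The lower bound is the main work. Alternatives near the boundary are not contiguous, so local asymptotic normality would not suffice. If $N$ is the number of scales on which the change can lie, the likelihood ratio has to be controlled on events of null probability about $1/N$. Our assumptions come with no rate of approximation at any prescribed scale, so we obtain this control at \emph{most} scales instead. A normalized squared Hellinger distance is almost increasing from one scale to the next and is asymptotically bounded by $J/4$. Its increments are therefore at most about $1/N$ on most scales. Each increment bounds the squared $L^2$ distance between the score and a sum of small, almost independent terms. An error of order $1/N$ is just small enough for every constant below $2$.

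Several lines of earlier work are close to ours. For independent Gaussian noise, the $\log\log T$ rate appears in Gao et al.\ (2020), and Verzelen et al.\ (2023) give the sharp boundary and its dependence on the position of the change. Liu et al.\ (2021), Li et al.\ (2023) and Luo et al.\ (2026) study optimal rates in high-dimensional, heavy-tailed or dependent settings. For a changed segment, sharp constants are known for stationary Gaussian noise (Enikeeva et al., 2020) and for independent observations from exponential families (Arias-Castro et al., 2018). Dehling et al.\ (2023) study the power of weighted cusum and Wilcoxon tests. Efficient adaptation to an unknown density under contiguous alternatives is classical for independent data (Stone, 1975) and for parametric dynamics with independent innovations (Kreiss, 1987; Drost et al., 1997). We are not aware of an exact detection boundary for non-Gaussian noise with unspecified dependence.

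Some of our tools are borrowed. Formula (\ref{J}) is a time series version of Huber's (1964) variational definition of Fisher information. The weights $\hat B$ are those of the generalized method of moments (Hansen, 1982), used with a growing number of moments as in Newey (1988). Truncating likelihood ratios in a mixture over scales is a standard device; see D\"umbgen and Spokoiny (2001). Proposition~\ref{hell} uses the dual form of the Hellinger distance found, for example, in Liero et al.\ (2018).

Section~\ref{theory} states the assumptions and the theorems. Section~\ref{app} computes $J$ in some models and gives the counterexample. The proofs are collected in the appendix.

\section{Theoretical results}\label{theory}
We write $\|\cdot\|$ for the total variation norm of a signed measure. The coefficient of absolute regularity $\beta(n)$ is half the distance, in this norm, between the joint law of $(Z_t)_{t\le0}$ and $(Z_t)_{t\ge n}$ and the product of their laws.

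\begin{assumption}\label{mix}
The series $Z$ is stationary with $\beta(n)=O(n^{-1-\eps_0})$ for some $\eps_0>0$, and the law of $Z_0$ is not concentrated on an affine hyperplane.
\end{assumption}

\begin{remark}
Absolute regularity is more restrictive than the strong mixing used by D\"urre and Fried (2019), but the required rate is slower. The autoregressive and ARCH models of their simulations are geometrically absolutely regular; see Doukhan (1994, Section 2.4).
\end{remark}

\begin{assumption}\label{fin}
$J(h)<\infty$ for all $h\in\R^d$.
\end{assumption}

\begin{remark}
Under Assumptions \ref{mix} and \ref{fin}, $J$ is a positive definite quadratic form by Proposition~\ref{basic}. Assumption~\ref{fin} refers only to expectations and covariances of bounded functions. We impose no further smoothness and no tail condition on any likelihood.
\end{remark}

The last assumption is needed only for the lower bound without outliers. Let $P$, $P^-$ and $P^+$ be the laws of $Z$, $(Z_t)_{t\le0}$ and $(Z_t)_{t\ge1}$.

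\begin{assumption}\label{ac}
$P$ is absolutely continuous with respect to $P^-\otimes P^+$.
\end{assumption}

\begin{remark}\label{markovac}
This holds whenever past and future have finite mutual information, in particular for independent observations. It also holds for every Markov chain of finite order $q$ with Lebesgue transition densities. Indeed, $(Z_{1-q},\dots,Z_q)$ then has a density, so its law is absolutely continuous with respect to the product of the laws of its two halves. The Markov property extends this to the whole past and future.
\end{remark}

For $c>0$ consider the alternatives
\begin{equation}\label{alt}
\Theta_T(c)=\Big\{(k,h):\ k_T\le k\le T-k_T,\ |h|\le1,\ \frac{k(T-k)}{T}J(h)\ge c\Lambda_T\Big\}.
\end{equation}
Since $v_h$ can be rescaled, the bound $1$ may be replaced by any constant. The risk of a possibly randomized test $\varphi$ under $r$ outliers is
$$\mathcal R_T(\varphi,c,r)=\sup_{\tilde X}\E_{0}\,\varphi(\tilde X)+\sup_{(k,h)\in\Theta_T(c)}\ \sup_{\tilde X}\E_{k,h}\,[1-\varphi(\tilde X)].$$
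Here $\tilde X$ ranges over all samples obtained by altering at most $r$ of $X_1,\dots,X_T$, in a way that may depend on the data. The law $P$ is fixed, so $\varphi$ may depend on it. A test that ignores the data has risk $1$.

\begin{theorem}\label{lower}
Let Assumptions \ref{mix} and \ref{fin} and condition (\ref{trim}) hold, and let $0<c<2$. Then
$$\inf_\varphi\mathcal R_T\big(\varphi,c,(\log T)^2\big)\to1 .$$
If Assumption \ref{ac} holds as well, then $\inf_\varphi\mathcal R_T(\varphi,c,0)\to1$. Both statements remain true if $h$ is restricted to the positive multiples of a known unit vector.
\end{theorem}

\begin{theorem}\label{upper}
Let Assumptions \ref{mix} and \ref{fin} and condition (\ref{trim}) hold, and let $2<c'<c$. Then the test (\ref{test}) satisfies
$$\mathcal R_T\big(\hat\varphi_T,c,k_T^{1/3}\big)\to0 .$$
Without Assumption \ref{fin}, the same holds with $J$ in (\ref{alt}) replaced by any positive definite quadratic form $J_0\le J$.
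\end{theorem}

\begin{corollary}\label{cor}
Let Assumptions \ref{mix} and \ref{fin} and condition (\ref{trim}) hold. Let $(\log T)^2\le r_T\le k_T^{1/3}$, or let Assumption~\ref{ac} hold and $0\le r_T\le k_T^{1/3}$. Then
$$\lim_{T\to\infty}\inf_\varphi\mathcal R_T(\varphi,c,r_T)=\begin{cases}1,&c<2,\\0,&c>2.\end{cases}$$
For $c>2$ the limit is attained by $\hat\varphi_T$ with any $c'\in(2,c)$.
\end{corollary}

Under Assumptions \ref{mix}--\ref{ac}, therefore, the boundary is the same whether or not the law of the series is known, and whether or not the test has to withstand $k_T^{1/3}$ outliers. For $k_T=\lceil(\log T)^6\rceil$ it is $(2+o(1))\log\log T$.

\section{Application}\label{app}
For smooth Markov models, $J$ is the Fisher information of one transition.

\begin{proposition}\label{markov}
Let $Z$ be a stationary Markov chain with a positive, continuously differentiable transition density $\pi(x,y)$. Put
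$$\xi_t^+=-\operatorname{tr}A_h-v_h(Z_t)^\top\nabla_y\log\pi(Z_{t-1},Z_t),\qquad
\xi_t^-=-v_h(Z_{t-1})^\top\nabla_x\log\pi(Z_{t-1},Z_t).$$
If $\E|\xi_1^\pm|^q<\infty$ and $\sum_n\beta(n)^{1-2/q}<\infty$ for some $q>2$, then $J(h)=\E(\xi_1^++\xi_1^-)^2$.
\end{proposition}

Consider first $Z_t=\rho Z_{t-1}+\epsilon_t$ in $\R^p$, with $|\rho|<1$ and normal or multivariate $t$ innovations with more than two degrees of freedom. For a change in location, $J$ is $(1-\rho)^2$ times the Fisher information of one innovation. For a change in scale or scatter, $J$ equals the corresponding Fisher information of one innovation, whatever the value of $\rho$.

Transformations of single observations do not reach this value in general. Take $p=1$, normal innovations, $\operatorname{Var}Z_0=1$ and a change in scale, so that $J(h)=2h^2$. Let $a_i$ be the coefficients of $\Psi(z_0)$ in the orthonormal Hermite basis. Then
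$$\E D_h\Psi=h\,\E[(Z_0^2-1)\Psi]=\sqrt2\,ha_2,\qquad\sigma^2(\Psi)=\sum_{i\ge1}a_i^2\,\frac{1+\rho^i}{1-\rho^i}.$$
The efficacy is thus at most $J(h)(1-\rho^2)/(1+\rho^2)$, which is $60\%$ of $J(h)$ for $\rho=0.5$. This is why we admit functions of several observations.

Next let $Z_t=\sigma_t\epsilon_t$ with $\sigma_t^2=\pi_0+\pi_1Z_{t-1}^2$, standard normal $\epsilon_t$, $\pi_0>0$ and $0\le\pi_1<1$. For a change in scale, $\xi_t^++\xi_t^-=h(\epsilon_t^2-1)\pi_0/\sigma_t^2$. The detection boundary in this ARCH model is therefore
$$h^2\,\frac{k(T-k)}{T}\,\E\big(\pi_0/\sigma_1^2\big)^2=\Lambda_T ,$$
and (\ref{test}) attains it without using the model.

Finally, Assumption~\ref{ac} cannot be removed from the second part of Theorem~\ref{lower}.

\begin{proposition}\label{ma}
Let $Z_t=\epsilon_t+\epsilon_{t-1}$ with independent standard normal $\epsilon_t$, and consider a change in location. Then Assumptions \ref{mix} and \ref{fin} hold with $J(h)=h^2/4$. Under (\ref{trim}), $\inf_\varphi\mathcal R_T(\varphi,c,0)\to0$ for every $c>1$.
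\end{proposition}

For this series a test can beat the boundary by a factor of two. By Theorem~\ref{lower}, every such test is defeated by $(\log T)^2$ outliers.

\section{Summary}
Under Assumptions \ref{mix}--\ref{ac}, the detection boundary for one bounded affine change is the Gaussian one, with the inverse noise variance replaced by the supremum of the efficacies of bounded transformations. A cusum test of an estimated bounded transformation attains it. Without Assumption~\ref{ac}, the same boundary holds among tests that tolerate $(\log T)^2$ outliers.

The results are of first order and are not uniform in the law of the series. Since $\Lambda_T$ grows very slowly, (\ref{test}) is not meant as a finite-sample calibration. The lower bound also relies on the number of candidate positions being comparable to the number of scales. It does not cover a short changed segment at an unknown position, where there are many more candidates than scales.

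\begin{thebibliography}{99}\small
\bibitem{} Arias-Castro, E., Castro, R.M., T\'anczos, E., Wang, M. (2018). Distribution-free detection of structured anomalies: permutation and rank-based scans. \emph{J. Amer. Statist. Assoc.} 113, 789--801.
\bibitem{} Dehling, H., Vuk, K., Wendler, M. (2023). Power of weighted test statistics for structural change in time series. arXiv:2302.08795.
\bibitem{} Doukhan, P. (1994). \emph{Mixing: Properties and Examples}. Springer.
\bibitem{} Drost, F.C., Klaassen, C.A.J., Werker, B.J.M. (1997). Adaptive estimation in time-series models. \emph{Ann. Statist.} 25, 786--817.
\bibitem{} D\"umbgen, L., Spokoiny, V.G. (2001). Multiscale testing of qualitative hypotheses. \emph{Ann. Statist.} 29, 124--152.
\bibitem{} D\"urre, A., Fried, R. (2019). Robust change point tests by bounded transformations. arXiv:1905.06201.
\bibitem{} Enikeeva, F., Munk, A., Pohlmann, M., Werner, F. (2020). Bump detection in the presence of dependency: does it ease or does it load? \emph{Bernoulli} 26, 3280--3310.
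\bibitem{} Freedman, D.A. (1975). On tail probabilities for martingales. \emph{Ann. Probab.} 3, 100--118.
\bibitem{} Gao, C., Han, F., Zhang, C.-H. (2020). On estimation of isotonic piecewise constant signals. \emph{Ann. Statist.} 48, 629--654.
\bibitem{} Hansen, L.P. (1982). Large sample properties of generalized method of moments estimators. \emph{Econometrica} 50, 1029--1054.
\bibitem{} Huber, P.J. (1964). Robust estimation of a location parameter. \emph{Ann. Math. Statist.} 35, 73--101.
\bibitem{} Kreiss, J.-P. (1987). On adaptive estimation in stationary ARMA processes. \emph{Ann. Statist.} 15, 112--133.
\bibitem{} Li, M., Chen, Y., Wang, T., Yu, Y. (2023). Robust mean change point testing in high-dimensional data with heavy tails. arXiv:2305.18987.
\bibitem{} Liero, M., Mielke, A., Savar\'e, G. (2018). Optimal entropy-transport problems and a new Hellinger--Kantorovich distance between positive measures. \emph{Invent. Math.} 211, 969--1117.
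\bibitem{} Liu, H., Gao, C., Samworth, R.J. (2021). Minimax rates in sparse, high-dimensional change point detection. \emph{Ann. Statist.} 49, 1081--1112.
\bibitem{} Luo, X., Xu, C., Xu, H., Madrid Padilla, C.M., Wang, D. (2026). Optimal detection of general moment changes: simultaneous mean and covariance change detection and beyond. arXiv:2609.36594.
\bibitem{} Newey, W.K. (1988). Adaptive estimation of regression models via moment restrictions. \emph{J. Econometrics} 38, 301--339.
\bibitem{} Stone, C.J. (1975). Adaptive maximum likelihood estimators of a location parameter. \emph{Ann. Statist.} 3, 267--284.
\bibitem{} Verzelen, N., Fromont, M., Lerasle, M., Reynaud-Bouret, P. (2023). Optimal change-point detection and localization. \emph{Ann. Statist.} 51, 1586--1610.
\end{thebibliography}

\appendix
\section{Proofs}
The letter $C$ denotes constants that do not depend on $T$ or on the scale index $j$. We use two standard facts (Doukhan, 1994, Chapter 1). They remain valid when $\phi_h$ is applied to some of the observations.
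\begin{itemize}
\item[(F1)] Let $U,U'$ be functions of the observations up to time $t$ and from time $t+g$ on. Then $|\operatorname{Cov}(U,U')|\le4\beta(g)\|U\|_\infty\|U'\|_\infty$. For $q>2$ also $|\operatorname{Cov}(U,U')|\le8\beta(g)^{1-2/q}\|U\|_q\|U'\|_q$.
\item[(F2)] The joint law of $K$ blocks of observations, at distance at least $g$ from each other, is within $2K\beta(g)$ of the product of their laws.
\end{itemize}
Since $\beta$ is nonincreasing and summable, $\sum_{i\ge1}\beta(ig)\le C/g$.

Let $\tilde A_h=\begin{pmatrix}0&0\\\mu_h&A_h\end{pmatrix}$. Then
$$\kappa\circ\phi_h=\frac{e^{\tilde A_h}\kappa}{|e^{\tilde A_h}\kappa|},\qquad D_h\kappa=\tilde A_h\kappa-(\kappa^\top\tilde A_h\kappa)\kappa .$$
Hence $\mathcal C$ is invariant under $D_h$ and under composition with $\phi_h$. Moreover $|f_j|\le1$, $|D_hf_j|\le Cj|h|$ and $|D_{h'}D_hf_j|\le Cj^2|h||h'|$.

Define $M$ by $Mh=\E D_hF(Z)$, and let $V$ be the long run covariance matrix of $F$. Put
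$$J_m=M^\top(V+I/m)^{-1}M,\qquad\theta(h)=\E F(\phi_hZ)-\E F(Z).$$

\begin{proposition}\label{basic}
Under Assumption \ref{mix}, $h^\top J_mh$ increases to $J(h)$ as $m\to\infty$, and $J(h)>0$ for $h\ne0$. There is $c_1>0$ such that $|\theta(h)|\ge c_1|h|$ for $|h|\le1$ and all large $m$.
\end{proposition}

\begin{proof}
We have $h^\top J_mh=\sup_{a\in\R^m}\{2a^\top Mh-a^\top Va-|a|^2/m\}$. This increases to the supremum in (\ref{J}) taken over polynomials. On a fixed product of spheres, polynomials are $C^1$-dense. Both terms in (\ref{J}) are $C^1$-continuous there, the second by (F1). This proves the first claim.

Let $h\ne0$. The function $x\mapsto\frac12x^\top A_hx+\mu_h^\top x$ has gradient $v_h$, so it is strictly increased by $\phi_h$ unless $v_h(x)=0$. The zeros of $v_h$ lie in an affine hyperplane. Thus $Z_0$ and $\phi_h(Z_0)$ have different laws, and some monomial has different expectations under them.

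If $\E D_hf_j=0$ for all $j$, then $\E D_h\Psi=0$ for all $\Psi\in\mathcal C$. This makes $\E\Psi(\phi_{sh}Z)$ constant in $s$, a contradiction. So $J(h)>0$, and $M$ is injective for some $m$. Taylor's formula now gives the bound on $\theta(h)$ near $0$, and compactness gives it on the rest of the unit ball.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}
Fix a unit vector $h_0$, and write $J=J(h_0)\in(0,\infty)$, $D=D_{h_0}$ and $\phi_s=\phi_{sh_0}$. Let $P_s^n$ be the law of $(\phi_sZ_1,\dots,\phi_sZ_n)$, with expectation $\E_s$. Put
$$H_n(s)^2=\int\Big(\sqrt{dP^n_s}-\sqrt{dP^n_0}\Big)^2,\qquad e(n,s)=\frac{H_n(s)^2}{ns^2}.$$
The pair $(P^n_t,P^n_{t+s})$ is the image of $(P_0^n,P_s^n)$ under a bijection. We refer to this as \emph{invariance}.

We first bound the Hellinger distance, by using a function of the whole sample as a transformation in (\ref{J}).

\begin{proposition}\label{hell}
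$H_n(s)^2\le(1+o(1))Jns^2/4+Cn^{-1/4}$ as $n\to\infty$, uniformly in $s$.
\end{proposition}

\begin{proof}
Let $g=\lceil\sqrt n\rceil$ and $a=n^{1/8}$. Let $\Psi\in\mathcal C$ depend on $z_1,\dots,z_n$, with $|\Psi|\le a$. Split a long sum of shifts of $\Psi$ into its $n+g$ residue classes. Within one class, the windows of two terms $i$ places apart have distance at least $ig$. By (F1) and Minkowski's inequality,
$$\sigma^2(\Psi)\le(n+g)\big(\E\Psi^2+Ca^2/g\big).$$
Applying (\ref{J}) to $2\Psi/(s(n+g))$ gives
\begin{equation}\label{infoineq}
s\,\E D\Psi-\E\Psi^2\le Js^2(n+g)/4+Ca^2/g .
\end{equation}

Now let $\xi\in\mathcal C$ depend on $z_1,\dots,z_n$, with $1/a\le1+\xi\le a$. Put $\xi_t=\xi/(1+t\xi)$ for $0\le t\le1$. Then $|\xi_t|\le a$ and $\partial_t\xi_t=-\xi_t^2$. So the derivative of $\E\xi_t(\phi_{ts}Z)$ in $t$ is the left side of (\ref{infoineq}) for $\Psi=\xi_t\circ\phi_{ts}$. Integration gives
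$$\E_s\frac{\xi}{1+\xi}-\E_0\xi\le Js^2(n+g)/4+Cn^{-1/4}.$$
By approximation in $L^1(P_0^n+P_s^n)$, this holds for every measurable $\xi$ with the same range.

Let $u_0,u_1$ be square roots of densities of $P_0^n,P_s^n$, and let $1+\xi$ be $u_1/u_0$ clipped to $[1/a,a]$. The integrand $u_1^2\xi/(1+\xi)-u_0^2\xi$ equals $(u_1-u_0)^2$ where there is no clipping. Where $u_1>au_0$ it equals
$$(1-1/a)(u_1^2-au_0^2)\ge(1-1/a)^2u_1^2\ge(1-1/a)^2(u_1-u_0)^2,$$
and the case $u_0>au_1$ is symmetric. So the left side is at least $(1-1/a)^2H_n(s)^2$.
\end{proof}

We now choose the scales. Let $n_0=\max(k_T,\lceil\sqrt T\rceil)$, $L=\log(T/n_0)$ and $N=\lfloor L/(\log L)^2\rfloor$. Then $N\to\infty$, $N\le\log T$ and $\log N\sim\Lambda_T$. Put
$$n_j=n_0N^{12j},\qquad\ell_j=N^4n_j,\qquad s_j=\frac1{N\sqrt{n_j}} .$$
Then $s_{j+1}=s_j/N^6$ and $\ell_N=o(T)$. We follow $e$ along the path
$$(n_j,s_j)\ \to\ (n_j,s_{j+1})\ \to\ (\ell_j,s_{j+1})\ \to\ (n_{j+1},s_{j+1}),$$
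and call its three increments $a_j,a_j',a_j''$. At the four points, $ns^2$ equals $N^{-2}$, $N^{-14}$, $N^{-10}$ and $N^{-2}$.

A quantity is \emph{negligible} if it is $o(N^{-r})$ for every $r$, uniformly in $j$. Negative powers of $T$ are negligible. Proposition~\ref{hell} therefore gives, uniformly along the path,
\begin{equation}\label{ebound}
0\le e\le J/4+o(1).
\end{equation}
Call $j\in\{1,\dots,N\}$ \emph{good} if $|a_j|+|a_j'|\le(\log N)/N$, and let $\mathcal J$ be the set of good indices.

\begin{proposition}\label{good}
$|\mathcal J|/N\to1$.
\end{proposition}

\begin{proof}
The triangle inequality and invariance give $H_n(\nu s)\le\nu H_n(s)$ for positive integers $\nu$. Hence $a_j\ge0$.

The other two steps go from $(n,s)$ to $(n',s)$, with $n'/n\in\{N^4,N^8\}$ and $n's^2\le N^{-2}$. Place $K=\lfloor n'/(n+g)\rfloor$ blocks of length $n$ in $\{1,\dots,n'\}$, separated by gaps of length $g=\lceil n/N^2\rceil$. Then
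\begin{equation}\label{blocks}
1-3N^{-2}\le Kn/n'\le1,\qquad\text{and $K\beta(g)$ is negligible.}
\end{equation}
Discarding the gaps can only decrease the Hellinger distance. By (F2), up to a negligible error,
$$H_{n'}(s)^2\ge2-2\big(1-H_n(s)^2/2\big)^K\ge KH_n(s)^2\big(1-KH_n(s)^2\big).$$
Here $KH_n(s)^2\le CN^{-2}$ by (\ref{ebound}). Thus $a_j',a_j''\ge-CN^{-2}$.

The sum of all increments telescopes and is bounded by (\ref{ebound}). Hence $\sum_{j\le N}(|a_j|+|a_j'|)\le C$, and at most $CN/\log N$ indices are not good.
\end{proof}

At a good scale, the score is close in $L^2$ to a variable with Gaussian tails.

\begin{proposition}\label{score}
Let $j\in\mathcal J$, $\ell=\ell_j$, $\Delta=s_{j+1}$ and $\tau=\Delta\sqrt{J\ell}=\sqrt JN^{-5}$. Let $\psi_0,\psi_1$ be square roots of densities of $P_0^\ell,P_\Delta^\ell$. There is a bounded function $S$ such that
\begin{equation}\label{decomp}
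\psi_1=(1+\tau S/2)\psi_0+\zeta,\qquad\|\zeta\|_2^2\le C\tau^2(\log N)/N .
\end{equation}
For every $\eps>0$ and all large $T$, uniformly in $j\in\mathcal J$,
\begin{equation}\label{tail}
\E_0\big(|S|-(1+\eps)x\big)_+^2\le4e^{-x^2/2},\qquad2\le x\le\sqrt{2\log N}.
\end{equation}
\end{proposition}

\begin{proof}
\emph{One block.} Let $n=n_j$ and $\nu=N^6$, so that $\nu\Delta=s_j$. Let $u_0,\dots,u_\nu$ be square roots of densities of $P^n_0,P^n_\Delta,\dots,P^n_{\nu\Delta}$ with respect to a common measure. Put $w_i=u_{i+1}-u_i$ and $\bar w=(u_\nu-u_0)/\nu$. By invariance,
$$\frac1\nu\sum_{i=0}^{\nu-1}\|w_i-\bar w\|_2^2=H_n(\Delta)^2-\frac{H_n(\nu\Delta)^2}{\nu^2}=n\Delta^2a_j=:\omega .$$
Choose $i\in[\nu/3,2\nu/3]$ with $\|w_i-\bar w\|_2^2\le4\omega$. The function $Y=|w_i-\bar w|+\nu^{-1}\sum_l|w_l-\bar w|$ then satisfies $\|Y\|_2^2\le9\omega$. Since $u_0$ and $u_\nu$ are nonnegative,
$$0\le u_0\le u_i-iw_i+\nu Y,\qquad0\le u_\nu\le u_i+(\nu-i)w_i+\nu Y .$$
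It follows that $|w_i|\le3u_i/\nu+3Y$. So $|w_i|\le6Y$ wherever $|w_i|>6u_i/\nu$, and
$$\int w_i^2\,1\{|w_i|>6u_i/\nu\}\le324\,\omega .$$
By invariance this also holds for $i=0$.

Let $\xi=w_0/u_0$ on $\{u_0>0,\ |w_0|\le6u_0/\nu\}$ and $\xi=0$ elsewhere. Put $v=\E_0\xi^2$. Then $|\xi|\le6/\nu$ and
\begin{equation}\label{xi}
H_n(\Delta)^2-324\,\omega\le v\le H_n(\Delta)^2,\qquad
\E_\Delta\xi-\E_0\xi=2v+\E_0\xi^3\ge(2-6/\nu)v .
\end{equation}

\emph{The whole segment.} Use the $K\le N^4$ blocks of (\ref{blocks}) with $n'=\ell$. Let $\Sigma$ be the sum of $\xi-\E_0\xi$ over these blocks, so that $|\Sigma|\le12N^{-2}$. Put $\zeta=\psi_1-\psi_0-\Sigma\psi_0$. The identity $2\psi_0(\psi_1-\psi_0)=\psi_1^2-\psi_0^2-(\psi_1-\psi_0)^2$ gives
$$\|\zeta\|_2^2=H_\ell(\Delta)^2-(\E_\Delta\Sigma-\E_0\Sigma)+\int\Sigma\,(\psi_1-\psi_0)^2+\E_0\Sigma^2 .$$
By (F2), $\E_0\Sigma^2\le Kv$ up to a negligible error. With (\ref{ebound}), (\ref{blocks}) and (\ref{xi}) we obtain
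$$\|\zeta\|_2^2\le H_\ell(\Delta)^2-Kv+CN^{-2}\ell\Delta^2\le C\ell\Delta^2\big(a_j+|a_j'|+N^{-2}\big).$$
This is (\ref{decomp}) with $S=2\Sigma/\tau$.

\emph{Tails.} The summands of $S$ are centred and bounded by $24/(\nu\tau)\le C/N$. Their variances add up to at most $4e(n,\Delta)/J\le1+o(1)$. If they were independent, we would have $\E_0e^{\pm xS}\le e^{(1+\eps)x^2/2}$ in the stated range of $x$. Since $y_+^2\le e^{xy}$ for $x\ge2$, the left side of (\ref{tail}) would be at most $2e^{-(1+\eps)x^2/2}$. By (F2) and $|S|\le CN^3$, dependence adds a negligible error, while $e^{-x^2/2}\ge1/N$.
\end{proof}

We can now define the alternatives. Let $\delta_j$ be the smallest positive integer multiple of $s_{j+1}$ with $J\delta_j^2\ell_j(T-\ell_j)/T\ge c\Lambda_T$. Uniformly in $1\le j\le N$,
\begin{equation}\label{delta}
J\delta_j^2\ell_j=(c+o(1))\log N,\qquad H_{\ell_{j-1}}(\delta_j)\to0,
\end{equation}
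where the second statement follows from Proposition~\ref{hell}. For large $T$ the pair $(T-\ell_j,\delta_jh_0)$ belongs to $\Theta_T(c)$.

Since $c<2$, we can fix $\eps\in(0,1)$ with $\sqrt{2(1-\eps)}-(1+2\eps)\sqrt c>\eps$. Let $\lambda_j\in[0,\infty]$ be the likelihood ratio of $P^{\ell_j}_{\delta_j}$ to $P_0^{\ell_j}$, and put $\lambda_j'=\lambda_j1\{\lambda_j\le N^{1-\eps}\}$.

\begin{proposition}\label{lr}
For large $T$ and all $j\in\mathcal J$,
$$\big\|P^{\ell_j}_{\delta_j}-\lambda_j'P_0^{\ell_j}\big\|=P^{\ell_j}_{\delta_j}\big(\lambda_j>N^{1-\eps}\big)\le N^{-\eps^2/2}.$$
\end{proposition}

\begin{proof}
We use the notation of Proposition~\ref{score}. Let $\eps\sqrt{\log N}\le x\le x_0:=\sqrt{2(1-\eps)\log N}$, and let $\mathcal A$ be any event with $P_0^\ell(\mathcal A)\le e^{-x^2/2}$. By (\ref{tail}),
$$(\E_0S^21_{\mathcal A})^{1/2}\le\big((1+\eps)x+2\big)e^{-x^2/4}.$$
Since $e^{-x^2/2}\ge N^{-1+\eps}$, we also have $\|\zeta\|_2\le\frac\tau2e^{-x^2/4}$ for large $T$. Put $\tau'=(1+2\eps)\tau$. Then (\ref{decomp}) gives, for large $T$,
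\begin{align*}
P_\Delta^\ell(\mathcal A)^{1/2}&\le e^{-x^2/4}\Big[1+\frac\tau2\big((1+\eps)x+3\big)\Big]\\
&\le e^{-x^2/4}\Big[1+\frac{\tau'x}2-\frac{\tau'^2}4\Big]\le e^{-(x-\tau')^2/4}.
\end{align*}
By invariance, the same implication holds for each pair $P^\ell_{i\Delta},P^\ell_{(i+1)\Delta}$.

Take $\mathcal A=\{\lambda_j>N^{1-\eps}\}$, so that $P_0^\ell(\mathcal A)\le e^{-x_0^2/2}$, and iterate $\delta_j/\Delta$ times. In total $x$ decreases by $(1+2\eps)\delta_j\sqrt{J\ell}$. By (\ref{delta}) and the choice of $\eps$, it stays above $\eps\sqrt{\log N}$. This proves the claim.
\end{proof}

It remains to account for the dependence across the change point. Let $\mathbf P_0$ be the null law of the sample and $\mathbf P_j$ its law under $(T-\ell_j,\delta_jh_0)$. Regard $\lambda_j'$ as a function of the last $\ell_j$ observations.

\begin{proposition}\label{cut}
Under Assumption \ref{ac}, $|\mathcal J|^{-1}\sum_{j\in\mathcal J}\|\mathbf P_j-\lambda_j'\mathbf P_0\|\to0$.
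\end{proposition}

\begin{proof}
For each $j$, shift time so that the change occurs between $0$ and $1$, and adjoin the infinite past. This can only increase the distance. Let
$$Q=P^-\otimes P^+,\qquad R=dP/dQ,\qquad\mathcal F_j=\sigma(z_t:t\le\ell_j),\qquad R_j=\E_Q[R\mid\mathcal F_j].$$
By stationarity, the same martingale $(R_j)$ serves for all alternatives. Let $\Phi_j$ apply $\phi_{\delta_j}$ to the coordinates $t\ge1$, and let $Q_j$ be the image of $Q$ under $\Phi_j$. On $\mathcal F_j$, the measure $\mathbf P_j$ is the image of $RQ$ under $\Phi_j$, and $\lambda_j'\mathbf P_0=R_j\lambda_j'Q$. All distances below are taken on $\mathcal F_j$, and all $o(1)$ terms are uniform in $j\in\mathcal J$.

Fix $\eta>0$. Choose a continuous function $G$ of finitely many coordinates and a constant $\bar G$ with $0\le G\le\bar G$ and $\E_Q|R-G|\le\eta$. Then
\begin{equation}\label{first}
\|\mathbf P_j-G\lambda_j'Q\|\le\eta+\E_Q|G-G\circ\Phi_j|+\bar G\,\|Q_j-\lambda_j'Q\|=\eta+o(1),
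\end{equation}
by dominated convergence and Proposition~\ref{lr}. In particular $G\lambda_j'Q$ has mass at least $1-\eta-o(1)$. The measure $R_j\lambda_j'Q$ has mass at most $1$. Hence
\begin{equation}\label{second}
\|G\lambda_j'Q-R_j\lambda_j'Q\|\le\eta+o(1)+2\,\E_Q\big[(G-R_j)_+\lambda_j'\big].
\end{equation}

Put $Y_j=(\bar G-R_j)_+$. Then $(G-R_j)_+\le(G-R_{j-1})_++|Y_j-Y_{j-1}|$. For large $T$ the first term is $\mathcal F_{j-1}$-measurable. Since $\lambda_j'Q\le Q_j$ on $\mathcal F_j$, (\ref{delta}) gives
$$\E_Q\big[(G-R_{j-1})_+\lambda_j'\big]\le\E_Q|G-R_{j-1}|+2\bar GH_{\ell_{j-1}}(\delta_j)\le\eta+o(1).$$
For the second term, $(Y_j)$ is a nonnegative submartingale bounded by $\bar G$. Therefore
$$\sum_j\E_Q(Y_j-Y_{j-1})^2\le\sum_j\big(\E_QY_j^2-\E_QY_{j-1}^2\big)\le\bar G^2 .$$
As $\E_Q\lambda_j'^2\le N^{1-\eps}$, the Cauchy--Schwarz inequality yields
$$\frac1{|\mathcal J|}\sum_{j\in\mathcal J}\E_Q\big[|Y_j-Y_{j-1}|\lambda_j'\big]\le\bar G\Big(\frac{N^{1-\eps}}{|\mathcal J|}\Big)^{1/2}\to0 .$$
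With (\ref{first}) and (\ref{second}), the average in the statement is at most $4\eta+o(1)$. Since $\eta$ is arbitrary, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Let $\mathcal G_j$ be generated by the last $\ell_j$ observations. By Proposition~\ref{lr} and (\ref{delta}), uniformly in $j\in\mathcal J$,
$$\E_0\big|\E_0[\lambda_j'\mid\mathcal G_{j-1}]-1\big|\le N^{-\eps^2/2}+2H_{\ell_{j-1}}(\delta_j)\to0 .$$
The differences $\lambda_j'-\E_0[\lambda_j'\mid\mathcal G_{j-1}]$ are orthogonal, with second moments at most $N^{1-\eps}$. By Proposition~\ref{good},
\begin{equation}\label{lln}
\E_0\Big|\frac1{|\mathcal J|}\sum_{j\in\mathcal J}\lambda_j'-1\Big|\to0 .
\end{equation}
Let $\bar{\mathbf P}$ be the average of the $\mathbf P_j$ over $\mathcal J$. Under Assumption~\ref{ac}, Proposition~\ref{cut} and (\ref{lln}) give $\|\bar{\mathbf P}-\mathbf P_0\|\to0$. Every test has risk at least $1-\|\bar{\mathbf P}-\mathbf P_0\|/2$, which proves the second statement.

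For the first statement, replace $X_t$ by $0$ whenever $T-\ell_j-N<t\le T-\ell_j$ for some $j\in\mathcal J$, under the null hypothesis and under all alternatives. This uses at most $N^2\le(\log T)^2$ outliers.

Consider the $\sigma$-field generated by the observations outside the $j$th gap. Apply (F2) to the two sides of this gap, under both $\mathbf P_j$ and $\mathbf P_0$. With Proposition~\ref{lr} we get, on this $\sigma$-field,
$$\|\mathbf P_j-\lambda_j'\mathbf P_0\|\le2\beta(N)+N^{-\eps^2/2}+2N^{1-\eps}\beta(N)\to0 .$$
Together with (\ref{lln}), this gives $\|\bar{\mathbf P}-\mathbf P_0\|\to0$ on the $\sigma$-field generated by the observations outside all gaps. The contaminated sample is measurable with respect to it.
\end{proof}

\subsection{Proof of Theorem \ref{upper}}
We need the following consequence of (F1). If $G_t$ is a stationary function of $m$ consecutive observations with $|G_t|\le1$, then for $\gamma_0=\min(\eps_0,1)/2$ and every $u\ge1$,
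\begin{equation}\label{bias}
\sum_l|\operatorname{Cov}(G_0,G_l)|\le Cm,\qquad\sum_l\min\Big(\frac{|l|}u,1\Big)|\operatorname{Cov}(G_0,G_l)|\le Cm^2u^{-\gamma_0}.
\end{equation}
The same bounds hold for cross-covariances of two such functions.

\begin{proposition}\label{maxi}
Fix $C_0,\eps>0$. Let $G_t=G(Z_{t-m+1},\dots,Z_t)$ be real and centred, with $|G|\le m^{C_0}$ and $\sigma^2(G)\le1$. There is $\gamma>0$ such that for large $T$, uniformly in $G$, in integers $r\ge k_T$ and in $1\le x\le m$,
$$P\Big(\max_{l\le r}\Big|\sum_{t=1}^lG_t\Big|>x\sqrt r\Big)\le2e^{-(1-\eps)x^2/2}+r^{-\gamma}.$$
The same holds with time reversed.
\end{proposition}

\begin{proof}
Split $\{1,\dots,r\}$ into alternating long and short blocks of lengths $u=\lfloor r^{1/2-\eta}\rfloor$ and $g=\lfloor r^{1/2-2\eta}\rfloor$. For small $\eta>0$, the quantity $(r/u)\beta(g-m)$ is bounded by a negative power of $r$. By (F2), we may then treat the long blocks as independent, and likewise the short ones. Note that $m\le1+\log r$.

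An incomplete block contributes at most $um^{C_0}=o(\sqrt r)$. By (\ref{bias}) and Kolmogorov's inequality, the partial sums over short blocks exceed $r^{1/2-\eta/4}$ with probability at most $m^Cr^{-\eta/2}$.

The long blocks have total variance $v\le(1+o(1))r$ by (\ref{bias}), and each is bounded by $um^{C_0}$. By the maximal form of Bernstein's inequality (Freedman, 1975), their partial sums exceed $y$ in absolute value with probability at most $2\exp\{-y^2/(2v+2um^{C_0}y)\}$. Take $y=(1-o(1))x\sqrt r$, for which $um^{C_0}y=o(r)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
It suffices to prove the statement with $J_0$, along an arbitrary sequence of alternatives and contaminations. Call a quantity \emph{small} if it is $O_P(k_T^{-\gamma})$ for some $\gamma>0$. A small quantity times a power of $m$ is small. Let $F_t^0$ and $C_k^0$ be computed from the stationary series $Z$. Put
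$$B=(V+I/m)^{-1}M,\qquad\Gamma=(J_m+I/m)^{-1/2}B^\top,\qquad\hat\Gamma=\hat U^{-1/2}\hat B^\top,$$
so that $W_T^2(k)=|\hat\Gamma C_k|^2$. The norm of $\Gamma$ is at most $m^C$. Since $B^\top VB\le J_m$ and $x^2/(x+1/m)\ge x-1/m$,
\begin{equation}\label{gamma}
\Gamma V\Gamma^\top\le I,\qquad|\Gamma Mh|^2\ge h^\top J_mh-|h|^2/m\ge(1-o(1))J_0(h).
\end{equation}
The last inequality is uniform in $h$. This follows from Proposition~\ref{basic} and Dini's theorem, applied to $\min\{1,h^\top J_mh/J_0(h)\}$ on the unit sphere.

\emph{Estimation.} We show that $\hat\Gamma-\Gamma$ is small whenever $|h|\le Ck_T^{-1/4}$, which includes the null hypothesis. We have $|F_t-F_t^0|\le m^C|h|$ for all but $m(k_T^{1/3}+1)$ indices, and likewise for the derivatives of $F$. Passing to $Z$ therefore changes $\hat M$ and $\hat V$ by at most $m^Cb_T(|h|+k_T^{1/3}/T)$, which is small.

For the stationary series, (F1) shows that every empirical mean and every empirical product moment of lag below $b_T$ has variance at most $m^Cb_T/T$. The resulting error in $\hat M$ and $\hat V$ is $O_P(m^Cb_T^{3/2}T^{-1/2})$. End effects contribute $O(m^Cb_T^2/T)$, and the kernel bias is $O(m^Cb_T^{-\gamma_0})$ by (\ref{bias}). All of these are small. Since $\hat V$ and $V$ are positive semidefinite, every matrix that is inverted is at least $I/m$. Hence $\hat\Gamma-\Gamma$ is small.

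\emph{Null hypothesis.} With $S_l=\sum_{t=1}^l(F_t^0-\E F_t^0)$ we have
\begin{equation}\label{cusum}
C_k^0=\sqrt{1-\frac kT}\,\frac{S_k}{\sqrt k}-\sqrt{\frac kT}\,\frac{S_T-S_k}{\sqrt{T-k}} .
\end{equation}
Apply Proposition~\ref{maxi} in both time directions to each centred coordinate of $F$ divided by $C\sqrt m$, with $x=m$ and $r=2^ik_T$. Since $\log T\le e^m$, a union bound gives $\max_k|C_k^0|=O_P(m^2)$. Here and below, $k$ ranges over $[k_T,T-k_T]$.

The outliers and the initial values change $C_k$ by at most $m^Ck_T^{-1/6}$. So the second condition in (\ref{test}) fails with probability tending to one, and $\max_k|\hat\Gamma C_k-\Gamma C_k^0|$ is small.

Fix $c''\in(2,c')$ and a small $\eps>0$. Cover $[k_T,T]$ by $O(e^{\Lambda_T})$ intervals whose endpoints grow geometrically with ratio at most $1+\eps$. Take a finite $\eps$-net of the unit sphere in $\R^d$. By (\ref{gamma}), Proposition~\ref{maxi} applies to $a^\top\Gamma(F-\E F)$ for each $a$ in the net. Hence
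$$P\Big(\max_{k_T\le l\le T}\frac{|\Gamma S_l|^2}{l}>c''\Lambda_T\Big)\le C\exp\Big\{\Lambda_T-\frac{(1-\eps)^3}{1+\eps}\,\frac{c''\Lambda_T}2\Big\}+Ck_T^{-\gamma}\to0 .$$
The proposition also gives $\max_{l\le T}|\Gamma S_l|=O_P(\sqrt T)$. By (\ref{cusum}),
$$\max_{k\le T/2}|\Gamma C_k^0|\le\sqrt{c''\Lambda_T}+O_P(1).$$
The range $k>T/2$ is symmetric. So the rejection probability tends to zero.

\emph{Alternative.} Let $k$ be the true change point and $w=\sqrt{k(T-k)/T}\ge\sqrt{k_T/2}$. Apart from at most $m(k_T^{1/3}+2)$ indices, $F_t$ is computed from $Z$ for $t\le k$ and from $\phi_hZ$ for $t>k$. The function $F\circ\phi_h-F$ has mean $\theta(h)$ and is bounded by $m^C|h|$. By (\ref{bias}),
\begin{equation}\label{drift}
C_k=C_k^0-w\,\theta(h)+O_P(m^C|h|)+O(m^Ck_T^{-1/6}).
\end{equation}
By passing to subsequences, it suffices to treat two cases.

If $w|h|\ge2k_T^{1/4}/c_1$, then Proposition~\ref{basic} and (\ref{drift}) give $|C_k|\ge2k_T^{1/4}-O_P(m^C)$. The second condition in (\ref{test}) then holds with probability tending to one.

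Otherwise $|h|\le Ck_T^{-1/4}$, so $\hat\Gamma-\Gamma$ is small. Moreover $\theta(h)=Mh+O(m^C|h|^2)$, and $\Gamma C_k^0=O_P(1)$ by (\ref{bias}), (\ref{gamma}) and (\ref{cusum}). As $J_0$ is positive definite, (\ref{gamma}) and (\ref{drift}) give
$$|\hat\Gamma C_k|\ge(1-o_P(1))\,w\sqrt{J_0(h)}-O_P(1)\ge(1-o_P(1))\sqrt{c\Lambda_T}.$$
Since $c>c'$, the first condition in (\ref{test}) holds with probability tending to one.
\end{proof}

Corollary~\ref{cor} follows from the two theorems, because the risk is nondecreasing in the number of outliers.

\subsection{Proofs for Section \ref{app}}
\begin{proof}[Proof of Proposition \ref{markov}]
Put $\xi_t=\xi_t^++\xi_t^-$, and let $\Psi\in\mathcal C$ depend on $z_r,\dots,z_n$. Condition on $Z_{r-1}$ and integrate by parts in $z_r,\dots,z_n$. This gives
$$\E D_h\Psi=\E\Big[\Psi\Big(\xi_r^++\sum_{t=r+1}^n\xi_t\Big)\Big].$$
To justify this, insert smooth cutoffs $\chi(z_t/a)$ and let $a\to\infty$. Their derivatives along $v_h$ are uniformly bounded and tend to zero, because $v_h$ grows at most linearly.

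Taking $\Psi=1$ and $n=r$ shows that $\E\xi_r^+=0$. Comparing the identities for $n$ and $n+1$ shows that $(\xi_t)$ is a martingale difference sequence. Let $r\to-\infty$ and use (F1) to obtain $\E D_h\Psi=\sum_t\operatorname{Cov}(\Psi,\xi_t)$. Hence
$$2\,\E D_h\Psi-\sigma^2(\Psi)=\E\xi_1^2-\sigma^2(\Psi-\xi_1).$$
For $\Psi$ depending on $(z_0,z_1)$, (F1) gives $\sigma^2(\Psi-\xi_1)\le C\|\Psi-\xi_1\|_q^2$, which can be made arbitrarily small.
\end{proof}

\begin{proof}[Proof of Proposition \ref{ma}]
The series is $1$-dependent with long run variance $4$. Gaussian integration by parts gives $\sum_t\operatorname{Cov}(\Psi,Z_t)=4\,\E D_1\Psi$. Therefore
$$2\,\E D_1\Psi-\sigma^2(\Psi)=1/4-\sigma^2(\Psi-z_0/4).$$
Approximating $z_0/4$ in $L^2$ shows that $J(h)=h^2/4$.

Put $Y_t=\sum_{i=1}^t(-1)^iX_i$. The noise telescopes, so that
$$Y_t=(-1)^t\epsilon_t-\epsilon_0+(-1)^{k+1}h\,1\{t>k,\ t-k\text{ odd}\}.$$
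Compute the weighted cusum statistic of the $Y_t$ separately over odd and even $t$, at the split points corresponding to $[k_T,T-k_T]$. The term $\epsilon_0$ cancels. Reject if one of the squared statistics exceeds $c'\Lambda_T$, where $2<c'<2c$.

For independent standard normal variables, the bound of Proposition~\ref{maxi} follows from Doob's inequality. So the null rejection probability tends to zero, as in the proof of Theorem~\ref{upper}.

Under the alternative, consider the subsequence whose parity differs from that of $k$. Its statistic at the true split is normal, with variance one and squared mean
$$(1+o(1))\,\frac{h^2k(T-k)}{2T}\ge(2c-o(1))\Lambda_T .$$
Hence the power tends to one uniformly over $\Theta_T(c)$.
\end{proof}

\end{document}
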